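# A Simpler Proof that the Density Estimator Fails on the Two Fronts Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Horoba and Neumann showed that RADEMO, a simplified version of SPEA2, needs exponential time to approximate their Two Fronts function when its population is small. Their proof rests on a lemma that follows the gaps between individuals through arbitrary mutations. We give a self-contained proof that needs this analysis only for one-bit mutations, where it reduces to one identity. The proof also yields a stronger bound. For bit strings of length $n$ and every population size $2\le\mu\le n^{1/3}/25$, the runtime is $2^{\Omega(n^{1/3})}$ with probability $1-2^{-\Omega(n^{1/3})}$.

## 1 Introduction

A multi-objective evolutionary algorithm with a population of fixed size has to decide which trade-offs to keep. SPEA2 [5] uses a density estimator, which discards individuals that are close to others in the objective space. Runtime analysis can tell us when this rule leads to a good approximation of the Pareto front and when it prevents one.

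Horoba and Neumann [4] studied this question for a simplified algorithm called RADEMO. Their main technical result [4, Theorem 7] concerns the Two Fronts function $\mathrm{TF}'_\delta$. If $2\le\mu=O(n^{1/3-c})$ for a constant $0\le c\le 1/3$, then RADEMO needs $2^{\Omega(n^c)}$ generations to find an additive $\delta$-approximation, with probability $1-2^{-\Omega(n^c)}$. The population first reaches a path, then spreads out along it, and finally gets stuck where the path turns.

The difficult stage is the spreading. It is treated in [4, Lemma 1] by a case analysis of all the ways in which one gap between individuals can be split while two gaps are merged. The potential used there combines the length of the shortest gap, the number of shortest gaps, and a quadratic function of all gaps.

Alghouass, Doerr, Krejca, and Lagmah [1] later proved that the steady-state SPEA2 with one-bit mutation and $\mu\le n/3$ spreads optimally on OneMinMax in expected polynomial time. They also track the length and number of the shortest gaps, as well as their positions. Dang, Opris, and Sudholt [2] proved an exponential lower bound for SPEA2 with constant population size on another function, where the cause is the treatment of dominated individuals. We know of no proof for $\mathrm{TF}'_\delta$ other than that of [4].

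The purpose of this paper is to show that the quadratic function suffices on its own, so that the case analysis and the bookkeeping of shortest gaps can be dropped. There are two reasons.

- A one-bit mutation can only transfer a unit of length from a longer gap to a shorter one. This never increases a convex potential.
- Longer moves along the path are so rare during the spreading that each can be charged its worst possible effect.

We keep the three-stage plan of [4]. The use of symmetry off the path, the quadratic function (in a slightly different form), and the choice of an improving mutation also come from there. A related observation on one-bit mutations appears in [1, Lemma 7]. The only outside results we use are standard tail bounds.

Section 2 fixes the notation. Section 3 describes how the population reaches the path and spreads over it. Section 4 shows that a well-spread population is trapped and derives the lower bound. We close with a discussion.

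## 2 Definitions and Algorithms

We maximize two objectives over $\{0,1\}^n$. A search point *dominates* another if it is at least as good in both objectives and better in one. A population is a *$\delta$-approximation* if, for every search point, it contains an individual that is worse by at most $\delta$ in each objective. The distance $d(x,y)$ is the maximum-norm distance between the objective vectors of $x$ and $y$.

Populations are multisets. The *rank* of an individual in a multiset $Q$ is the number of members of $Q$ that dominate it. Its *distance vector* lists its distances to the other members in non-decreasing order.

**Algorithm 1** RADEMO [4]

1. Choose a population $P$ of $\mu$ search points uniformly at random.
2. Repeat the following generation:
   - Pick a parent $x\in P$ uniformly at random. Obtain the offspring $y$ by flipping each bit of $x$ independently with probability $1/n$. Let $Q=P\cup\{y\}$.
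   - Among the members of $Q$ of largest rank, pick one with lexicographically smallest distance vector, breaking ties uniformly at random. Call it $z$ and set $P=Q\setminus\{z\}$.

The *runtime* is the number of generations until $P$ is a $\delta$-approximation.

Let $q=n/4$, and let $|x|$ be the number of 1-bits of $x$. The points $s_i=1^i0^{n-i}$, $0\le i\le n$, form the *path*, and $i$ is the *index* of $s_i$. The Two Fronts function is $\mathrm{TF}'_\delta=(\delta/n)\cdot f$, where $\delta>0$ and

$$
f(x)=(f_1(x),f_2(x))=\begin{cases}
((n-|x|)/4,\ 0) & x \text{ is off the path},\\
(3q-2a,\ a) & x=s_{q-a},\ 0\le a\le q,\\
(3q-b,\ 2b) & x=s_{q+b},\ 0\le b\le 3q.
\end{cases}
$$

Scaling does not affect RADEMO, so we measure all values and distances with $f$. The path points of index at most $q$ form the *first front*. We call a population *regular* if it consists of $\mu$ different points of the first front. The definitions give the following facts.

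- **(F1)** A $\delta$-approximation contains a path point of index at least $n/2$. Indeed, $f_2(s_n)=6q$, so some individual must have $f_2\ge 6q-n=2q$.
- **(F2)** We have $d(s_i,s_j)\le 2|i-j|$. On the first front equality holds, and no point dominates another. Hence, if $Q$ lies on the first front and contains duplicates, a duplicate is removed.
- **(F3)** Path points of index at most $n/2$ dominate all off-path points. Hence, if $Q$ contains off-path points and no path point of larger index, an off-path point with the most 1-bits is removed.

Up to and including Theorem 1, we assume that $n$ is sufficiently large and that

$$
2\le\mu\le k:=\lfloor n^{1/3}/25\rfloor,\qquad T:=\lfloor 2^{k/2}\rfloor .
$$

We use the following Chernoff bounds (see, e.g., [3]). Let $X$ count the successes in $N$ trials. If each trial succeeds with probability at most $p$ given the past, then $\Pr(X\ge 2Np)\le e^{-Np/3}$ and $\Pr(X\ge k)\le(eNp/k)^k$. If each succeeds with probability at least $p$ given the past, then $\Pr(X\le Np/2)\le e^{-Np/8}$.

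## 3 Spreading over the First Front

### 3.1 Reaching the Path

We first show that the population becomes regular near the start of the path. The reason is that the algorithm has no information about the order of the bits in the part of the path it has not yet seen.

**Lemma 1.** *With probability $1-2^{-\Omega(k)}$, the following holds during the first $T$ generations. No mutation flips more than $k$ bits, and up to and including the first regular population, all path points have index at most $k^2$.*

*Proof.* Let $r$ denote the largest index of a path point created so far, with $r=0$ if there is none. Consider three events concerning the first $T$ generations.

- **(A)** Every initial individual is off the path and has at most $3n/4$ 1-bits.
- **(B)** No mutation flips more than $k$ bits.
- **(C)** No offspring is a point $s_i$ with $r+k<i\le n-k$, where $r$ is taken just before its creation.

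Event (A) fails with probability $2^{-\Omega(n)}$. Event (B) fails with probability at most $T\binom{n}{k+1}n^{-k-1}\le T2^{-k}$.

For (C), fix values of $r$ and $i$ and a generation $t$. Modify $f$ by evaluating all path points of index greater than $r$ with the off-path formula. If (C) fails with these $r,i,t$, then the run on the modified function with the same random choices also creates $s_i$ in generation $t$. The modified function is invariant under permutations of the last $n-r$ positions, and hence so is the distribution of its $t$-th offspring. In these positions $s_i$ has at least $k$ 1-bits and $k$ 0-bits, so it has at least $\binom{2k}{k}\ge 2^k$ equally likely images. Summing over $r,i,t$, we see that (C) fails with probability at most $n^2T2^{-k}=2^{-\Omega(k)}$.

Assume (A), (B), and (C), and let $\nu$ be the number of different path points created so far. We show by induction that, up to and including the first regular population,

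> $P$ contains all these $\nu$ points, $r\le k\nu$, and $|x|\le 3n/4$ for all $x\in P$.

This gives $r\le k\mu\le k^2$, as required.

The statement holds initially by (A). If it holds and $P$ is not regular, then $\nu<\mu$. The offspring has at most $3n/4+k\le n-k$ 1-bits by (B). By (C) it raises $r$ by at most $k$, and it can raise $r$ only by raising $\nu$. So $r\le k\nu\le k^2$ persists.

Now $Q$ has $\mu+1$ members but at most $\mu$ different path points, all on the first front. By (F2) and (F3), an off-path point or a duplicate is removed, so no path point is lost. Finally, an offspring with more than $3n/4$ 1-bits is off the path and is itself removed by (F3). $\square$

### 3.2 The Gaps between Neighboring Individuals

Consider different points of the first front with indices $p_1<\dots<p_m$. Their *gaps* are $g_i=p_{i+1}-p_i$ for $1\le i<m$, together with the outer gaps $g_0=g_m=\infty$. Their *potential* is

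$$
\Phi=\sum_i\varphi(g_i),\qquad\text{where }\varphi(g)=\max\{0,\,6k-g\}^2 .
$$

Lengthening a gap from $g$ to $g+1$ lowers the potential by

$$
\Delta(g)=\varphi(g)-\varphi(g+1)=\max\{0,\,12k-2g-1\}.
$$

This quantity is non-increasing in $g$, and $\varphi(\infty)=\Delta(\infty)=0$.

We call a generation a *jump* if parent and offspring are path points whose indices differ by at least 2. The next lemma contains all we need to know about the spreading.

**Lemma 2.** *Let $P$ be regular with all indices at most $q-k$, and suppose the mutation flips at most $k$ bits. Then the next population is regular, and the following holds.*

1. *A jump increases $\Phi$ by at most $72k^2$.*
2. *No other generation increases $\Phi$.*
3. *If $P$ has a gap of at most $5k$, then there is a parent $s_p\in P$ whose offspring $s_{p+1}$ decreases $\Phi$.*

*Proof.* If the offspring $y$ is off the path or already in $P$, then $P$ is unchanged by (F2) and (F3). Otherwise $Q$ consists of different points of the first front, so the next population is regular. Inserting $y$ creates two gaps, each contributing at most $36k^2$. Removing a point merges two gaps, which does not increase $\Phi$. This proves the first claim.

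Now suppose that $y\notin P$ is next to its parent on the path. Call $v\in Q$ *tight* if one of its two adjacent gaps is 1, and let $\ell(v)$ be the other one. Since $y$ is tight, so is the removed point $z$.

Let $v$ be tight, and let $v'$ be its neighbor across a gap of 1. The index difference between $v$ and its second nearest neighbor is $\min\{\ell(v),1+\ell(v')\}$. The smallest value $\lambda$ of $\ell$ is finite because $|Q|\ge3$. The difference above is at least $\lambda$, with equality exactly if $\ell(v)=\lambda$. Hence $z$ minimizes $\ell$.

Removing a tight point $v$ from $Q$ lowers the potential by $\varphi(1)+\Delta(\ell(v))$. Since $P=Q\setminus\{y\}$, we obtain

$$
\Phi(Q\setminus\{z\})-\Phi(P)=\Delta(\ell(y))-\Delta(\ell(z))\le 0. \tag{1}
$$

This proves the second claim.

For the third, start at a gap $g_i\le5k$ of $P$ and increase $i$ as long as $g_{i+1}\le g_i+1$. Since $g_\mu=\infty$, this stops with $g_i\le5k+\mu-2<6k$ and $g_{i+1}\ge g_i+2$. Take $p=p_{i+1}$ and $y=s_{p+1}\notin P$. Then

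$$
\ell(z)\le\ell(s_p)=g_i<g_{i+1}-1=\ell(y).
$$

As $\ell(z)<6k$, the inequality in (1) is strict. $\square$

## 4 The Failure of the Density Estimator

### 4.1 The Trap at the Turn of the Path

When the individuals are far apart, an offspring competes only with its parent. Near index $q$, this contest is won by the larger $f_1$-value. Since $f_1$ decreases beyond index $q$, the leading individual cannot move on.

We call a population *trapped* if it consists of path points of index at most $q+k$ whose $f_1$-values differ pairwise by more than $10k$.

**Lemma 3.** *If $P$ is trapped and the mutation flips at most $k$ bits, then the next population is trapped.*

*Proof.* We first show that path points $u,v$ of index at most $q+2k$ with $f_1(u)-f_1(v)>8k$ satisfy

$$
0<f_2(v)-f_2(u)\le f_1(u)-f_1(v). \tag{2}
$$

Since $f_1(v)<3q-8k$, we have $v=s_{q-a}$ with $a>4k$. If $u$ is on the first front, the difference in $f_2$ is half the difference in $f_1$. Otherwise $u=s_{q+b}$ with $0<b\le2k$, and (2) reads $0<a-2b\le2a-b$, which is true. By (2), neither point dominates the other, and their distance is the difference of their $f_1$-values.

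Let $x$ be the parent, $y$ the offspring, and $R=P\setminus\{x\}\neq\emptyset$. By (F3) we may assume that $y$ is on the path. Then $d(x,y)\le2k$, and all other pairs in $Q$ differ in $f_1$ by more than $8k$, so (2) applies to them. Therefore $x$ or $y$ is removed. If one of the two dominates the other, it survives. Otherwise the survivor is at least as far from $R$ as the removed point.

If $x$ and $y$ are both on the first front, neither dominates the other. The survivor then has distance more than $10k$ from $R$, and the population stays trapped.

Otherwise both indices lie in $[q-k,q+2k]$, so both $f_1$-values are at least $3q-2k$. Since $f_1\le3q$ everywhere, all members of $R$ have smaller $f_1$-values than $x$ and $y$. Whether dominance or distance decides, the survivor thus has $f_1$-value at least $f_1(x)$, which preserves the separation. If $y$ has index greater than $q+k$, then the index of $x$ lies between $q$ and that of $y$. In that case $f_1(y)<f_1(x)$, and $y$ is removed. $\square$

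### 4.2 The Lower Bound

It remains to show that the population spreads out before it reaches the turn. Removing all short gaps takes $O(k^3)$ improving mutations. Each is about as likely as a forward step of the leading individual, which needs about $n/4$ such steps.

**Theorem 1.** *For every population size $2\le\mu\le n^{1/3}/25$, RADEMO needs $2^{\Omega(n^{1/3})}$ generations to find a $\delta$-approximation of $\mathrm{TF}'_\delta$, with probability $1-2^{-\Omega(n^{1/3})}$.*

*Proof.* The *spreading phase* starts with the first regular population. It continues as long as the population is regular, has all indices at most $q-k$, and has a gap of at most $5k$. We cut it off after $S=\lfloor\mu n^2/16\rfloor$ generations. In each generation of this phase, the following bounds hold given the past.

- A *push* selects the individual of largest index and creates its successor on the path. This has probability at most $1/(\mu n)$.
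- A jump from $s_i$ must flip bits $i+1$ and $i+2$, or bits $i-1$ and $i$. This has probability at most $2/n^2$.
- An *improvement* yields a regular population of smaller potential. By Lemma 2, this has probability at least $\frac1{\mu n}(1-\frac1n)^{n-1}\ge 1/(e\mu n)$.

Multiplied by $S$, these bounds become at most $n/16$, at most $k/8$, and at least $n/50$, respectively. We apply the Chernoff bounds, padding with independent trials if the phase ends early. With probability $1-2^{-\Omega(k)}$, the phase contains at most $n/8$ pushes and at most $k$ jumps, and if it lasts $S$ generations, it contains at least $n/100$ improvements.

Assume this event and that of Lemma 1, and consider only the first $T$ generations. Up to the start of the phase, all indices are at most $k^2$. During the phase, the largest index grows by at most 1 in a push, by at most $k$ in a jump, and not otherwise. It therefore stays at most $n/8+2k^2\le q-k$, and the population stays regular by Lemma 2.

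The potential is a non-negative integer and starts at no more than $36k^2\mu\le36k^3$. By Lemma 2, its increases add up to at most $72k^3$. The number of improvements is thus at most

$$
108k^3\le 108n/25^3<n/100 .
$$

So the phase does not last $S$ generations, and it can only end because all gaps exceed $5k$. The $f_1$-values then differ pairwise by more than $10k$. The population is trapped, and it remains so by Lemma 3.

Hence no population up to generation $T$ contains a path point of index greater than $q+k$. Since $q+k<n/2$, the runtime exceeds $T=2^{\Omega(n^{1/3})}$ by (F1). $\square$

The theorem of Horoba and Neumann follows for its whole range of parameters.

**Corollary 1** ([4, Theorem 7])**.** *Let $0\le c\le1/3$ be a constant and $2\le\mu=O(n^{1/3-c})$. Then RADEMO needs $2^{\Omega(n^c)}$ generations to find a $\delta$-approximation of $\mathrm{TF}'_\delta$, with probability $1-2^{-\Omega(n^c)}$.*

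*Proof.* If $c>0$, then $\mu\le n^{1/3}/25$ for large $n$, and the claim follows from Theorem 1 because $n^{1/3}\ge n^c$. If $c=0$, only a constant bound is claimed. Each initial individual and the first offspring are uniformly distributed. With probability at least $1-(\mu+1)(n+1)2^{-n}$, none of them is on the path, and then the runtime is at least 2 by (F1). $\square$

## 5 Discussion and Conclusions

We have shown that the lower bound for RADEMO on $\mathrm{TF}'_\delta$ does not require a general analysis of how the density estimator rearranges a population. The spreading phase lasts $O(\mu n^2)$ generations, so it contains only $O(\mu)$ jumps in expectation. It does not matter which individual is removed after them. Every other change of the population in this phase is described by identity (1).

The same argument removes the trade-off between population size and exponent. For example, for $\mu=\Theta(n^{0.3})$ the bound of [4] is $2^{\Omega(n^{1/30})}$, whereas Theorem 1 gives $2^{\Omega(n^{1/3})}$.

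The restriction $\mu\le n^{1/3}/25$ comes from comparing $O(k^3)$ improvements with the length of the first front. We do not claim that this range or the exponent $1/3$ is best possible. It would be interesting to determine the smallest population size with which RADEMO approximates $\mathrm{TF}'_\delta$ in polynomial time.

## References

[1] Y. Alghouass, B. Doerr, M. S. Krejca, and M. Lagmah. Proven approximation guarantees in multi-objective optimization: SPEA2 beats NSGA-II. arXiv:2505.01323, 2025.

[2] D.-C. Dang, A. Opris, and D. Sudholt. SPEA2$^+$: Improved density estimation in SPEA2 with provable runtime guarantees. arXiv:2606.12382, 2026.

[3] B. Doerr. Probabilistic tools for the analysis of randomized optimization heuristics. In *Theory of Evolutionary Computation*, pages 1–87. Springer, 2020.

[4] C. Horoba and F. Neumann. Additive approximations of Pareto-optimal sets by evolutionary multi-objective algorithms. Technical Report CI-257/08, Technische Universität Dortmund, 2008. Also in *Proc. of FOGA '09*, pages 79–86. ACM Press, 2009. Statement numbers refer to the report.

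[5] E. Zitzler, M. Laumanns, and L. Thiele. SPEA2: Improving the strength Pareto evolutionary algorithm for multiobjective optimization. In *Proc. of EUROGEN '01*, pages 95–100. CIMNE, 2002.
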